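# Local and global convexification for the standard pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The $pq$-relaxation of the pooling problem is known to be equivalent to convexifying the outflows of one pool at a time. We study the stronger bound obtained by convexifying all mixing and capacity constraints of the network together, with the specification requirements kept as linear side constraints. For networks without arcs between pools, we prove that convexifying each pool with both its incoming and its outgoing arcs comes within a factor $4$ of this bound. If the input or the output node capacities are redundant, the factor is $e/(e-1)$, and this is tight. For a fixed number of specifications, we construct a linear program of polynomial size that is never weaker than the $pq$-relaxation and is within a factor $4+\varepsilon$ of the network bound. In contrast, the $pq$-relaxation and the RLT and Lagrangian relaxations of Gupte, Ahmed, Dey and Cheon can be off by a factor $n^{1-\delta}$ on networks with $n$ outputs, with a number of specifications depending only on $\delta$.

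**Keywords** Pooling problem · Convexification · Extended formulation · Contention resolution · Discretization

## 1 Introduction

A network flow problem remains a linear program (LP) when several materials share the network, provided that each material can be routed on its own. The pooling problem takes this freedom away. Materials from different inputs are mixed in tanks, called pools, and every stream leaving a pool has the same composition. The streams are mixed again at the outputs, where the level of each specification (spec) must lie in a given interval. There are thus three kinds of constraints: capacities, mixing conditions and spec requirements. Only the mixing conditions are nonconvex.

The usual LP bound comes from the $pq$-relaxation of Tawarmalani and Sahinidis (2002). Gupte et al. (2017, Proposition 3.2) explained its strength by proving that it convexifies, separately for each pool, the products of inflow proportions and capacitated outflows. They went on to convexify several pools jointly, using the Reformulation Linearization Technique (RLT) and Lagrangian duality. They left open the problem of finding tractable formulations for their Lagrangian bounds.

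Later work strengthened the description of a single pool. Dey et al. (2020) modeled a pool as a nonnegative rank-one matrix and found the convex hull when either its row sums or its column sums are bounded. Jalilian and Kocuk (2023) allowed both kinds of bounds, giving a conic description of exponential size and a compact polyhedral outer approximation. Other substructures were convexified by Luedtke et al. (2020), Khademnia and Davarnia (2025) and Oh and Yang (2026). Dey and Gupte (2015) proved that, without arcs between pools, the $pq$ bound is within a factor equal to the number of outputs of the optimum, and that this is tight. We know of no earlier constant-factor comparison between a compact relaxation and the convex hull of a whole network.

We give such a comparison for *standard* networks, those without arcs between pools. Let $z^{\mathrm{net}}$ be the bound obtained by convexifying all capacity and mixing constraints jointly. It is the best bound that can be reached without using the spec requirements in the convexification.

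Our first contribution is that convexifying each pool with all its incident arcs loses a factor of at most $4$ against $z^{\mathrm{net}}$, for any number of pools and specs (Theorem 3.1). Our main result, Theorem 4.1, combines this with a discretization. For a fixed number of specs it gives an explicit LP, of size polynomial in the input and $1/\varepsilon$, whose value $z^\varepsilon$ satisfies
$$z^{pq}\ \le\ z^{\varepsilon}\ \le\ z^{\mathrm{net}}\ \le\ \frac{z^{\varepsilon}}{4(1+\varepsilon)}\ \le\ 0 .$$
Thirdly, we show that no constant factor holds for the LP and Lagrangian relaxations of Gupte et al. (2017), or for the compact relaxation of Jalilian and Kocuk (2023). Our guarantees are relative to $z^{\mathrm{net}}$. We claim no new bound on the distance from $z^{\mathrm{net}}$ to the global optimum.

The bounds are defined in §2. Local and global convexification are compared in §3, the LP is constructed in §4, and §5 gives separating examples and limits on the constants.

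**Notation** We write $\operatorname{conv}(\cdot)$ for the convex hull, $e_i$ for a unit vector and $\Delta$ for a standard simplex of the appropriate dimension. For a set $S$, $\alpha S=\{\alpha s: s\in S\}$. Expectation is denoted by $\mathbf E$. All random variables take finitely many values, so the mean of a random point of $S$ lies in $\operatorname{conv}(S)$.

## 2 Problem Formulations

The network has inputs $I$, pools $L$, outputs $J$ and arcs $A\subseteq (I\times L)\cup(L\times J)\cup(I\times J)$. Pool $l$ has nonempty sets $I_l$ and $J_l$ of adjacent inputs and outputs. Arc costs $c_{ij}$ may have either sign. Node capacities $u_i$ and arc capacities $u_{ij}$ are positive and finite. We assume throughout that
$$u_{ij}\le\min\{u_i,u_j\}\qquad\forall (i,j)\in A, \tag{1}$$
which can be arranged without changing the problem. Let $F$ be the polytope of nonnegative flows that are balanced at the pools and respect all capacities.

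We call the input capacities *redundant* if $u_i\ge\sum_j u_{ij}$ for all $i\in I$. Likewise, the output capacities are redundant if $u_j\ge\sum_i u_{ij}$ for all $j\in J$.

Let $K$ be the set of specs. Input $i$ has spec vector $\lambda_i\in\mathbf R^K$, and output $j$ has bounds $\mu_j^{\min},\mu_j^{\max}\in\mathbf R^K$. Let $v_{ilj}$ be the flow on the path $(i,l,j)$, and let $V^l=(v_{ilj})_{i\in I_l,j\in J_l}$. The linear constraints are
$$y\in F,\qquad v\ge 0,\qquad \sum_{j}v_{ilj}=y_{il},\qquad \sum_i v_{ilj}=y_{lj}, \tag{2}$$
$$\mu_j^{\min}\sum_{i\in I\cup L}y_{ij}\ \le\ \sum_{i\in I}\lambda_iy_{ij}+\sum_{l,i}\lambda_iv_{ilj}\ \le\ \mu_j^{\max}\sum_{i\in I\cup L}y_{ij}\qquad\forall j\in J. \tag{3}$$
Mixing at pool $l$ means that the columns of $V^l$ are proportional. The flows that the network can carry therefore form the set
$$\mathcal N:=\{(y,v):\ (2),\ \operatorname{rank}V^l\le1\ \ \forall l\in L\},$$
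and the pooling problem is $z^*=\min\{c^\top y:(y,v)\in\mathcal N,\ (3)\}$.

### 2.1 Known relaxations

The $pq$-relaxation $\mathscr{PQ}$, with value $z^{pq}$, consists of (2), (3) and
$$q_{\cdot l}\in\Delta,\qquad v_{ilj}\le u_{lj}q_{il},\qquad \sum_jv_{ilj}\le u_lq_{il}. \tag{4}$$
Gupte et al. (2017) also consider
$$\tilde{\mathcal S}:=\{(q,y,v): q_{\cdot l}\in\Delta\ \forall l,\ y\in F,\ v_{ilj}=q_{il}y_{lj}\ \forall i,l,j\}$$
and the minimum $z^{\tilde{\mathcal S}}$ of $c^\top y$ over $\mathscr{PQ}\cap\operatorname{conv}(\tilde{\mathcal S})$. By their Propositions 3.2, 3.4 and 3.6, this value is at least that of the $p$-relaxation, the $pq$-relaxation, their three RLT relaxations and their first two Lagrangian relaxations.

Their third Lagrangian bound $z^{\mathrm{LAG3}}$ minimizes $c^\top y$ over the convex hull of
$$\breve{\mathcal S}:=\{(q,y,v,\xi): q_{\cdot l}\in\Delta\ \forall l,\ (2),\ (3),\ \xi_{ilj}=q_{il}y_{lj}\ \forall i,l,j\},$$
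subject to $\xi=v$ and the last inequality in (4).

The compact relaxation of Jalilian and Kocuk (2023, §2.2) is at least as strong as the intersection of the two hulls of Dey et al. (2020). For each pool, it adds to (2) and (3) a nonnegative matrix $\rho$ whose entries sum to one, with
$$v_{ilj}\le u_{il}\sum_{i'}\rho_{i'j},\qquad v_{ilj}\le u_{lj}\sum_{j'}\rho_{ij'},\qquad v_{ilj}\le u_l\rho_{ij}. \tag{5}$$
We denote its value by $z^{\mathrm{JK}}$.

### 2.2 The local bound and the network bound

The set describing pool $l$ with all its incident arcs is
$$R_l:=\Big\{V\ge0:\ \operatorname{rank}V\le1,\ \sum_jV_{ij}\le u_{il}\ \forall i,\ \sum_iV_{ij}\le u_{lj}\ \forall j,\ \sum_{i,j}V_{ij}\le u_l\Big\}.$$
Let $\mathscr L:=\{(y,v): (2),\ V^l\in\operatorname{conv}(R_l)\ \forall l\in L\}$ and define
$$z^{\mathrm{loc}}:=\min\{c^\top y:(y,v)\in\mathscr L,\ (3)\},\qquad z^{\mathrm{net}}:=\min\{c^\top y:(y,v)\in\operatorname{conv}(\mathcal N),\ (3)\}.$$
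Any relaxation that keeps (3) and replaces $\mathcal N$ by a convex superset has value at most $z^{\mathrm{net}}$, whatever its size.

**Observation 2.1** *$z^{pq}\le z^{\mathrm{loc}}\le z^{\mathrm{net}}\le z^*\le0$ and $z^{\tilde{\mathcal S}}\le z^{\mathrm{net}}$.*

*Proof* Every $V\in R_l$ equals $qw^\top$, where $w$ is its vector of column sums and $q\in\Delta$. This $q$ satisfies (4), and the same choice lifts each point of $\mathcal N$ to $\tilde{\mathcal S}$. Take convex combinations, and note that $0\in\mathcal N\subseteq\mathscr L$. □

## 3 Convex relaxations

A point of $\mathscr L$ gives each pool a probability distribution over $R_l$. If the pools sample independently, the input and output capacities hold only on average. We will reduce the sampled flows so that these capacities always hold, each matrix keeps rank at most one, and every path keeps exactly the same fraction of its expected flow.

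### 3.1 Sharing a single capacity

The next two lemmas are versions, for divisible requests, of known contention resolution schemes. The first is based on the magician's problem of Alaei (2014). The second follows the random-order scheme of Lee and Singla (2018); its constant $1-1/e$ goes back to work on welfare maximization (see Feige, 2009). We include proofs because we need exact expectations and must know which requests each multiplier depends on.

**Lemma 3.1** *Let $r_1,\dots,r_s\in[0,1]$ be independent random variables with $\sum_l\mathbf Er_l\le B$. Put $\gamma=1/2$ if $B=1$, and $\gamma=(1-B^{-1/3})^2$ if $B>1$. There are random variables $a_l\in[0,1]$ such that $a_l$ is a function of $r_1,\dots,r_{l-1}$, $\mathbf Ea_l=\gamma$, and $\sum_la_lr_l\le B$ always.*

*Proof* Start from $\rho_1=B$ and define
$$\sigma_l=\min\{1,\rho_l\},\qquad a_l=\frac{\gamma\,\sigma_l}{\mathbf E\sigma_l},\qquad\rho_{l+1}=\rho_l-a_lr_l .$$
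If $\rho_l\ge0$ and $\mathbf E\sigma_l\ge\gamma$, then $0\le a_l\le\sigma_l$ and hence $\rho_{l+1}\ge0$. It therefore suffices to prove $\mathbf E\sigma_l\ge\gamma$ by induction.

If $B=1$, then $\sigma_l=\rho_l$. Since $a_h$ and $r_h$ are independent, $\mathbf E\rho_l=1-\frac12\sum_{h<l}\mathbf Er_h\ge\frac12$.

If $B>1$, put $\delta=B^{-1/3}$ and $Z=\sum_hr_h$. We prove the stronger bound $\mathbf E\sigma_l\ge1-\delta$. If it holds for all $h<l$, then $a_h\le1-\delta$ for these $h$, so $\rho_l\ge B-(1-\delta)Z$. On the event $Z\le(1+\delta)B$ this gives $\rho_l\ge\delta^2B\ge1$. The mean and variance of $Z$ are at most $B$. By Chebyshev's inequality, the event fails with probability at most $B/(\delta B)^2=\delta$. □

Write $\varphi(x):=\int_0^1e^{-x\tau}d\tau$. This function is decreasing and equals $(1-e^{-x})/x$ for $x>0$.

**Lemma 3.2** *Let $r_1,\dots,r_s\in[0,1]$ be independent random variables with $\sum_l\mathbf Er_l\le x$. There are random variables $b_l\in[0,1]$ such that $b_l$ is a function of $(r_h)_{h\ne l}$, $\mathbf Eb_l=\varphi(x)$, and $\sum_lb_lr_l\le1$ always.*

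*Proof* Let $\bar r_l=\mathbf Er_l$ and $\bar r=\sum_l\bar r_l$. Define
$$b'_l=\int_{[0,1]^s}e^{-\bar r_l\tau_l}\prod_{h:\,\tau_h<\tau_l}\big(1-e^{-\bar r_h\tau_h}r_h\big)\,d\tau\ \in[0,1].$$
Fix $\tau$ with distinct coordinates. The integrands, multiplied by $r_l$ and summed over $l$, telescope to $1-\prod_h(1-e^{-\bar r_h\tau_h}r_h)\le1$. Hence $\sum_lb'_lr_l\le1$.

Now fix $\tau_l$. Averaging over $r_h$ and $\tau_h$, each $h\ne l$ contributes the factor
$$1-\int_0^{\tau_l}\bar r_he^{-\bar r_h\tau_h}d\tau_h=e^{-\bar r_h\tau_l}.$$
Thus $\mathbf Eb'_l=\varphi(\bar r)\ge\varphi(x)$. Take $b_l=b_l'\,\varphi(x)/\varphi(\bar r)$. □

### 3.2 Relaxing the entire network

Each path competes for two capacities, one at its input and one at its output. The usual way of combining two schemes (Chekuri et al., 2014) gives a lower bound on the fraction that survives both. That is not enough here. Unequal fractions can violate (3), and discarding the surplus entry by entry can destroy the rank condition. We therefore let the inputs and the outputs serve the pools in opposite orders, which makes the two reductions independent.

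**Theorem 3.1** *For every standard network satisfying (1),*
$$\alpha\mathscr L\subseteq\operatorname{conv}(\mathcal N)\subseteq\mathscr L,\qquad\text{and hence}\qquad z^{\mathrm{loc}}\le z^{\mathrm{net}}\le\alpha z^{\mathrm{loc}},$$
*where one may take*

1. *$\alpha=1/4$ in all cases;*
2. *$\alpha=1-1/e$ if the input capacities or the output capacities are redundant;*
3. *$\alpha=1$ if both are redundant;*
4. *$\alpha=(1-B^{-1/3})^4$ if, for some $B>1$, every input and output has capacity at least $B$ times that of each incident arc.*

*Proof* The second inclusion holds because $\mathscr L$ is convex and contains $\mathcal N$. The inequalities follow from the inclusions because (3) is homogeneous.

For the first inclusion, fix $(y,v)\in\mathscr L$. Choose independent random matrices $X^l\in R_l$ with $\mathbf EX^l=V^l$. Treat each direct arc $(i,j)$ as a further pool whose matrix has the single deterministic entry $y_{ij}$. Number all these pools $1,\dots,s$, and pad their matrices with zeros to size $|I|\times|J|$.

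For an input $i$, consider the requests
$$r^l_i=\frac1{u_i}\sum_jX^l_{ij},\qquad l=1,\dots,s.$$
They are independent, they lie in $[0,1]$ by (1), and their means sum to at most $1$ because $y\in F$. Lemma 3.1 with $B=1$, applied in the order $1,\dots,s$, gives multipliers $a^l_i$.

For an output $j$, apply the same lemma to the requests $\sum_iX^l_{ij}/u_j$ in the order $s,\dots,1$, and call the multipliers $b^l_j$. Define
$$W^l_{ij}:=a^l_i\,X^l_{ij}\,b^l_j .$$

The matrix $W^l$ arises from $X^l$ by scaling rows and columns, so its rank is at most one. Since $0\le W^l\le X^l$, all arc and pool capacities hold. The flow leaving input $i$ is
$$\sum_{l,j}W^l_{ij}\le u_i\sum_la^l_ir^l_i\le u_i,$$
and the same argument applies at the outputs. Thus the matrices $W^l$, with the arc flows they induce, always form a point of $\mathcal N$.

The multiplier $a^l_i$ depends only on $X^1,\dots,X^{l-1}$, and $b^l_j$ depends only on $X^{l+1},\dots,X^s$. The three factors of $W^l_{ij}$ are therefore independent, and $\mathbf EW^l=\frac14\mathbf EX^l$. Hence $\frac14(y,v)\in\operatorname{conv}(\mathcal N)$, which proves case 1. Case 4 follows in the same way after multiplying all requests by $B$.

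If the input capacities are redundant, they follow from the arc capacities, so we may take $a^l_i=1$. Take $b^l_j$ from Lemma 3.2 with $x=1$. It is independent of $X^l$ and has mean $1-1/e$. Redundant output capacities are handled symmetrically, which proves case 2. In case 3, take $W^l=X^l$. □

### 3.3 Consequences for the $pq$-relaxation

When the incoming arcs impose nothing beyond the pool capacity, Theorem 3.1 applies to $\mathscr{PQ}$ itself, for any number of specs.

**Corollary 3.1** *If $u_{il}=u_l$ for all $l\in L$ and $i\in I_l$, then $z^{pq}=z^{\mathrm{loc}}$. Hence $z^{pq}\le z^{\mathrm{net}}\le\alpha z^{pq}$, with $\alpha$ as in Theorem 3.1.*

*Proof* We use the decomposition underlying Gupte et al. (2017, Proposition 3.2). For a point of $\mathscr{PQ}$,
$$V^l=\sum_{i:\,q_{il}>0}q_{il}\;e_i\,(v_{il\cdot}/q_{il})^\top .$$
By (4) and $u_{il}=u_l$, each matrix $e_i(v_{il\cdot}/q_{il})^\top$ belongs to $R_l$. □

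Gupte et al. (2017, Proposition 3.6) proved that $z^{\tilde{\mathcal S}}=z^{pq}$ when both the input and the output capacities are redundant. Without these hypotheses, the two bounds still differ by a factor below $2.55$.

**Proposition 3.1** *For every standard network satisfying (1), $z^{pq}\le z^{\tilde{\mathcal S}}\le(1-e^{-1/2})\,z^{pq}$.*

*Proof* The first inequality holds by definition. Let $(q,y,v)\in\mathscr{PQ}$ and $t_l=\sum_iy_{il}$. Put $\hat q_{il}=y_{il}/t_l$ if $t_l>0$, and $\hat q_{il}=q_{il}$ otherwise. Let $q'=(q+\hat q)/2$.

Each pool independently draws an input $\iota_l$ with distribution $q'_{\cdot l}$ and requests
$$X_{lj}=\frac{v_{\iota_llj}}{2q'_{\iota_ll}}$$
from output $j$. Since $2q'\ge q$, (4) gives $X_{lj}\le u_{lj}$. Since $2q'\ge\hat q$, we also have $\sum_jX_{lj}\le t_l$. Each direct arc requests $y_{ij}/2$.

The expected requests at output $j$ sum to at most $u_j/2$. Apply Lemma 3.2 with $x=1/2$ to these requests divided by $u_j$. On each arc entering $j$, let the flow $Y$ be the request times its multiplier. On the remaining arcs put
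$$Y_{il}=\hat q_{il}\sum_jY_{lj}\le y_{il}.$$
Then $Y\in F$. Together with the proportions $e_{\iota_l}$ and the corresponding products, it gives a random point of $\tilde{\mathcal S}$.

The multipliers of pool $l$ are independent of $\iota_l$. The mean of the random point is therefore $(q',\beta y,\beta v)$, where $\beta=\varphi(1/2)/2=1-e^{-1/2}$. This mean satisfies (2) and (3) by scaling. It satisfies (4) because (4) is valid for $\tilde{\mathcal S}$. □

## 4 Specification Discretizations

Theorem 3.1 does not yet give an LP, since $\operatorname{conv}(R_l)$ need not be polyhedral (Dey et al., 2020). However, the rest of the formulation sees $V^l$ only through its row sums, its column sums and the vectors $\sum_i\lambda_iv_{ilj}$. These quantities are linearly related once the spec vector of the pool is fixed.

Restricting that vector to a grid is a known way to find feasible solutions (Pham et al., 2009; Gupte et al., 2017, §4). We choose a grid that also gives a valid lower bound after a small increase in the inflow capacities. Its size is governed by
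$$d:=\max_{l\in L}\ \dim\operatorname{aff}\{\lambda_i:i\in I_l\}\ \le\ \min\Big\{|K|,\ \max_l|I_l|-1\Big\}.$$

### 4.1 The grid

Fix $\varepsilon\in(0,1]$ and a pool $l$. Put
$$m=|I_l|,\qquad \underline u=\min_iu_{il},\qquad S_l=\Big\lceil\log_2\Big(\sum_iu_{il}/\underline u\Big)\Big\rceil,\qquad \eta=\frac{\varepsilon}{2m^2}.$$
For each scale $T\in\{2^s\underline u:s=0,\dots,S_l\}$, let $h_i(T)=\eta\min\{1,u_{il}/T\}$. Let $P_l$ consist of all points
$$\lambda_o+\sum_{\nu=1}^d\zeta_\nu\,h_{i_\nu}(T)\,(\lambda_{i_\nu}-\lambda_o),$$
where $T$ is a scale, $o,i_1,\dots,i_d\in I_l$, and the $\zeta_\nu$ are integers with $|\zeta_\nu|\le7m^3/\varepsilon$. Then $P_l$ contains $\lambda_i$ for every $i\in I_l$, and
$$|P_l|\le(S_l+1)\,m\,(15m^4/\varepsilon)^d. \tag{6}$$

The next proof uses a basis of maximum volume, a classical device also known as a barycentric spanner (Awerbuch and Kleinberg, 2008).

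**Lemma 4.1** *Let $t>0$ and $q\in\Delta$ satisfy $tq_i\le u_{il}$ for all $i\in I_l$. There is a random $q'\in\Delta$ with $\mathbf Eq'=q$ that always satisfies*
$$\sum_i\lambda_iq'_i\in P_l,\qquad tq'_i\le(1+\varepsilon)u_{il}\quad\forall i\in I_l.$$

*Proof* If $t\le\underline u$, take $q'=e_i$ with probability $q_i$. Otherwise choose a scale with $T/2<t\le T$ and write $h_i=h_i(T)$. Then
$$h_i\le\eta,\qquad th_i\le\eta u_{il},\qquad q_i\le2h_i/\eta. \tag{7}$$
Choose $o$ with $q_o\ge1/m$. We round in two steps.

First, for each $i\ne o$, round $q_i$ at random to an adjacent multiple $\tilde q_i$ of $h_i$, preserving its mean. Let $U=\{i\ne o:\tilde q_i>0\}$. By (7),
$$1\le\tilde q_i/h_i\le3/\eta\qquad\forall i\in U.$$
Put $g_i=h_i(\lambda_i-\lambda_o)$. Choose $C\subseteq U$ so that $(g_i)_{i\in C}$ is a basis of $\operatorname{span}\{g_i:i\in U\}$ of maximum volume, with $C=\emptyset$ if the span is zero. Then $|C|\le d$. By Cramer's rule, each $g_i$ with $i\in U$ has coordinates in $[-1,1]$ in this basis. Hence
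$$\sum_{i\ne o}\tilde q_i(\lambda_i-\lambda_o)=\sum_{i\in U}\frac{\tilde q_i}{h_i}\,g_i=\sum_{i\in C}\omega_ig_i,\qquad|\omega_i|\le\frac{3m}{\eta}=\frac{6m^3}{\varepsilon}.$$

Second, round each $\omega_i$ at random to an adjacent integer $\zeta_i$, preserving its conditional mean. Set
$$q'_i=\tilde q_i+(\zeta_i-\omega_i)h_i\ \ (i\in C),\qquad q'_i=\tilde q_i\ \ (i\notin C\cup\{o\}),\qquad q'_o=1-\sum_{i\ne o}q'_i .$$
Then $\mathbf Eq'=q$ and $\sum_i\lambda_iq_i'=\lambda_o+\sum_{i\in C}\zeta_ig_i\in P_l$.

For $i\ne o$ we have $q'_i\ge0$, because $\tilde q_i\ge h_i$ on $C$. Also $|q'_i-q_i|\le2h_i$, so (7) gives $tq'_i\le(1+2\eta)u_{il}\le(1+\varepsilon)u_{il}$. Finally,
$$|q'_o-q_o|\le2m\eta=\varepsilon/m\le\varepsilon q_o,$$
which gives $0\le tq'_o\le(1+\varepsilon)u_{ol}$. □

### 4.2 Application to the pooling problem

We take the disjunction over the grid, in the manner of Balas (1998). For each pool $l$ and each $p\in P_l$, introduce nonnegative variables $\theta^p$, $(x^p_i)_{i\in I_l}$ and $(w^p_j)_{j\in J_l}$, with the index $l$ suppressed. Impose
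$$\sum_p\theta^p=1,\qquad x^p_i\le(1+\varepsilon)u_{il}\theta^p,\qquad w^p_j\le u_{lj}\theta^p, \tag{8a}$$
$$\sum_ix^p_i=\sum_jw^p_j\le u_l\theta^p,\qquad\sum_i(\lambda_i-p)\,x^p_i=0, \tag{8b}$$
$$y_{il}=\sum_px^p_i,\qquad y_{lj}=\sum_pw^p_j,\qquad\sum_i\lambda_iv_{ilj}=\sum_pp\,w^p_j. \tag{8c}$$
Let $z^\varepsilon$ be the value of the LP obtained by adding (8) to $\mathscr{PQ}$ for every pool.

**Theorem 4.1** *For every standard network satisfying (1) and every $\varepsilon\in(0,1]$, we have $z^{\mathrm{loc}}\le z^\varepsilon/(1+\varepsilon)$ and*
$$z^{pq}\ \le\ z^\varepsilon\ \le\ z^{\mathrm{loc}}\ \le\ z^{\mathrm{net}}\ \le\ \frac{\alpha}{1+\varepsilon}\,z^\varepsilon,$$
*with $\alpha$ as in Theorem 3.1. For rational data, rational $\varepsilon$ and fixed $d$, the LP can be constructed and solved in time polynomial in the input size and $1/\varepsilon$. In particular, this holds when the number of specs is fixed or the pools have bounded in-degree.*

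*Proof* The inequality $z^{pq}\le z^\varepsilon$ holds by construction. The running time follows from (6), since the grid points have polynomial encoding length.

To prove $z^\varepsilon\le z^{\mathrm{loc}}$, let $V\in R_l$ be nonzero. Write $V=qw^\top$ with $q\in\Delta$, and put $t=\sum_jw_j$. Take $q'$ from Lemma 4.1, and let $\chi_p$ be the indicator of the event $\sum_i\lambda_iq'_i=p$. Then
$$\theta^p=\mathbf E\chi_p,\qquad x^p=t\,\mathbf E[\chi_pq'],\qquad w^p=\theta^pw$$
satisfy (8), with the row and column sums of $V$ as the arc flows. For $V=0$, take $x^p=0$, $w^p=0$ and any $\theta\in\Delta$. Both (4) and (8) are linear, so they are solvable for every $V\in\operatorname{conv}(R_l)$. Every feasible point for $z^{\mathrm{loc}}$ thus extends to a feasible point of the LP.

Conversely, take a feasible point of the LP. For each pool define
$$\hat V^l=\sum_{p:\,w^p\ne0}\frac{x^p(w^p)^\top}{\sum_jw^p_j}.$$
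The term indexed by $p$ has rank one, row sums $x^p$ and column sums $w^p$. By (8a) and (8b), it belongs to $(1+\varepsilon)\theta^pR_l$. Since $0\in R_l$, it follows that $\hat V^l/(1+\varepsilon)\in\operatorname{conv}(R_l)$.

By (8b) and (8c), $\hat V^l$ has the same row and column sums as $V^l$, and
$$\sum_i\lambda_i\hat v_{ilj}=\sum_pp\,w^p_j=\sum_i\lambda_iv_{ilj}.$$
Hence $(y,\hat v)/(1+\varepsilon)$ lies in $\mathscr L$ and satisfies (3). This gives $z^{\mathrm{loc}}\le z^\varepsilon/(1+\varepsilon)$, and Theorem 3.1 completes the chain. □

*Remark 4.1* Any constraints valid for $\mathcal N$, such as (5) or the RLT inequalities of Gupte et al. (2017), may be added to the LP. Its value then stays between $z^\varepsilon$ and $z^{\mathrm{net}}$. The resulting LP dominates those relaxations on every instance and keeps the guarantee relative to $z^{\mathrm{net}}$.

## 5 Strength of the Relaxations

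### 5.1 Comparison with earlier bounds

No valid bound can improve on $z^{pq}$ by more than a factor $|J|$ (Dey and Gupte, 2015). The LP of Theorem 4.1 comes close to this limit with a fixed number of specs.

We use the following consequence of a theorem of Brass and Knauer (2003); see also Balko et al. (2017, Theorems 2 and 6).

> For every $\delta'>0$ there are integers $D$ and $r$ such that, for all large $n$, some $n$ points and $n$ hyperplanes in $\mathbf R^D$ have at least $n^{2-\delta'}$ incidences, while no $r$ of the points lie on $r$ common hyperplanes of the family.

**Proposition 5.1** *For every $\delta\in(0,1)$ there is an integer $k$ with the following property. For all large $n$, some standard instance with one pool, $k$ specs, $n+k$ inputs and $n$ outputs has $z^*<0$,*
$$z^\varepsilon\ge(1+\varepsilon)z^*\quad\forall\varepsilon\in(0,1],\qquad\max\{z^{pq},z^{\tilde{\mathcal S}},z^{\mathrm{LAG3}},z^{\mathrm{JK}}\}\le n^{1-\delta}z^* .$$

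*Proof* Take such a configuration with $\delta'=\delta/4$. Let the points be $x_i$, translated to be nonnegative, and let the hyperplanes be $\{f_j=0\}$ with $f_j$ affine. Let $\lambda_i\in\mathbf R^k_+$ list the monomials of degree at most two in $x_i$, so that $k=\binom{D+2}{2}$. Then $f_j(x_i)^2=\pi_j^\top\lambda_i$ for suitable vectors $\pi_j$.

The pool $l$ has capacity $n$. It is joined to $n$ inputs with spec vectors $\lambda_i$, and to $n$ outputs, by arcs of capacity one. Its incoming arcs cost $0$ and its outgoing arcs cost $-1$.

For each $\kappa=1,\dots,k$, a further input with spec vector $-e_\kappa$ is joined directly to every output $j$. This arc has capacity $\max_i\|\lambda_i\|_\infty$ and cost $M\pi_{j\kappa}$, where $M>0$ is chosen below. Each input and output has capacity equal to the sum of its arc capacities. Finally, $\mu_j^{\min}=\mu_j^{\max}=0$.

Write $V=V^l$. Constraint (3) says that $y_{\kappa j}=\sum_i\lambda_{i\kappa}V_{ij}$, and these direct flows always respect their capacities. Thus $V$ determines the whole flow, whose cost is
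$$\sum_{i,j}\big(Mf_j(x_i)^2-1\big)V_{ij}. \tag{9}$$
A linear function has the same minimum over $R_l$ and $\operatorname{conv}(R_l)$. Hence $z^{\mathrm{loc}}=z^*$, and Theorem 4.1 gives $z^\varepsilon\ge(1+\varepsilon)z^*$.

Suppose that $V\in R_l$ is supported on incident pairs. Its support is a product set, so it has fewer than $r$ nonzero rows or fewer than $r$ nonzero columns. Its entries then sum to at most $r-1$. Consequently, $\sum_{i,j} f_j(x_i)^2V_{ij}$ is bounded away from zero on the compact set $\{V\in R_l:\sum_{i,j}V_{ij}\ge r\}$. Choose $M$ so that (9) is nonnegative on this set. Since a single incident pair gives cost $-1$, we obtain $-r\le z^*\le-1$.

We now construct a point that the earlier relaxations accept. Put $g=n^{1-\delta'}/2$. The incidence graph has $2n$ vertices and at least $2ng$ edges. Repeatedly deleting vertices of degree below $g$ therefore leaves a nonempty subgraph, which has at least $g^2$ edges. Let $H$ be its $n\times n$ incidence matrix and let $d_j$ be the column sums of $H$. Each $d_j$ is zero or at least $g$.

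For $s=1,\dots,n$, define
$$q^s=e_s,\qquad y^s_{lj}=\frac gnH_{sj},\qquad V^s_{ij}=\frac{y^s_{lj}H_{ij}}{d_j},\qquad\xi^s=e_s(y^s_{l\cdot})^\top,$$
with $V^s_{ij}=0$ if $d_j=0$. The entries of $V^s$ are at most $1/n$ and its column sums are $y^s_{lj}$. Completing $y^s$ to the flow determined by $V^s$ thus gives $(q^s,y^s,V^s,\xi^s)\in\breve{\mathcal S}$ and $(q^s,y^s,\xi^s)\in\tilde{\mathcal S}$.

Average over $s$. Each proportion becomes $1/n$, and both $V^s$ and $\xi^s$ average to $\bar V=(g/n^2)H$. The entries of $\bar V$ are at most $1/n$, so (4) holds, and (5) holds with $\rho_{ij}=1/n^2$. The average is therefore feasible for all four relaxations.

Since $\bar V$ is supported on incident pairs, its cost is at most $-g^3/n^2=-n^{1-3\delta/4}/8$. For large $n$ this is at most $-rn^{1-\delta}\le n^{1-\delta}z^*$. □

### 5.2 Limits on the constants

*Example 5.1* Take two inputs, two pools and two outputs, with all arcs into and out of the pools and all capacities equal to one. The matrices
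$$V^1=\tfrac12\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad V^2=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
define a point of $\mathscr L$ with total flow $2$. In a point of $\mathcal N$ supported on these four paths, each pool uses at most one path. Any two of the paths through different pools share an input or an output, so the total flow is at most $1$. Hence the inclusion in case 1 of Theorem 3.1 cannot hold with $\alpha>1/2$.

The constant in case 2 is best possible. The proof adapts the coverage constructions known for fractionally subadditive welfare maximization (see Feige, 2009; Dobzinski et al., 2010).

**Proposition 5.2** *Consider standard instances with redundant input capacities and $u_{il}=u_l$ for all $l\in L$, $i\in I_l$.*

1. *The ratio $z^{\mathrm{net}}/z^{\mathrm{loc}}$ can be arbitrarily close to $1-1/e$.*
2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a number $z$ with $z\le z^{\mathrm{net}}\le\alpha z$ on all these instances, for any constant $\alpha>1-1/e$. For instances with $d\le1$, the same holds for any constant $\alpha>7/8$.*

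*Proof* Let $\mathcal A_1,\dots,\mathcal A_s$ be nonempty families of subsets of $J$. Create a pool $l$ for each family, fed by a private input $(l,S)$ for each $S\in\mathcal A_l$. Join every pool to every output by an arc of cost $-1$. These arcs and the outputs have capacity one. All other capacities are $|J|$ and all other costs are zero.

Give each input its own spec, so that the $\lambda_i$ are unit vectors. Let $\mu^{\min}=0$. At output $j$, let the upper bound on spec $(l,S)$ be $1$ if $j\in S$ and $0$ otherwise.

Then (3) says exactly that input $(l,S)$ sends nothing to outputs outside $S$. This defines a face of $\operatorname{conv}(\mathcal N)$, so $z^{\mathrm{net}}=z^*$. A pool that uses input $(l,S)$ sends that material to every output it serves, and so serves only outputs in $S$. Conversely, given one set per pool, each covered output can be filled by one pool that covers it. Hence
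$$z^{\mathrm{net}}=-\max\{|S_1\cup\dots\cup S_s|:\ S_l\in\mathcal A_l\ \forall l\}. \tag{10}$$

For part 1, let $J=\{1,\dots,s\}^s$ and let $\mathcal A_l$ consist of the $s$ sets $\{j:j_l=a\}$. Let each pool choose one of its sets uniformly and send one unit to each member. On average this fills every output, so $z^{\mathrm{loc}}=-s^s$. By (10), $z^{\mathrm{net}}=-(s^s-(s-1)^s)$. The ratio tends to $1-1/e$.

For part 2, fix $\delta>0$. Feige (1998) proved that it is NP-hard to distinguish set systems in which $s$ sets cover the ground set from those in which any $s$ sets cover at most a fraction $1-1/e+\delta$. Taking every $\mathcal A_l$ to be the given system yields the first claim.

Håstad (2001) proved that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $7/8+\delta$ of the clauses can be satisfied. Let $J$ be the set of clauses, and let $\mathcal A_l$ consist of the sets of clauses satisfied by the two values of variable $l$. Each pool has at most two inputs, so $d\le1$, and (10) yields the second claim. □

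## 6 Conclusions

For standard pooling networks, convexifying the pools separately, each with all its incident arcs, approximates the convex hull of the entire network within a factor $4$. With a fixed number of specs, a polynomial-size extension of the $pq$-relaxation attains the resulting bound up to a further factor $1+\varepsilon$. It can improve on the earlier LP and Lagrangian bounds by a factor nearly linear in the number of outputs.

Several questions remain. The best general factor for the inclusion in Theorem 3.1 lies between $2$ and $4$. Our proofs do not cover arcs between pools, and we have not compared $z^{\mathrm{net}}$ in general with relaxations that convexify the spec requirements. The grid in (6) is large and has not been tested numerically; generating its points only as needed would be a natural way to do so.
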